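\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\Poly}{\mathrm{Poly}}
\newcommand{\Fit}{\mathtt{Fit}}
\newcommand{\Elim}{\mathtt{Elim}}
\newcommand{\eps}{\varepsilon}

\title{Smoothness-Adaptive Dynamic Pricing\\ by Squaring a Pilot Resolution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of Ye and Jiang: if the demand function is $\beta$-H\"older and self-similar, a seller who does not know $\beta$ can achieve regret $\widetilde O(T^{\frac{\beta+1}{2\beta+1}})$ with probability $1-O(1/T)$. The proof needs no estimate of $\beta$. A pilot of about $\sqrt T$ periods selects a number of bins, and price elimination is then run with the square of that number. One interpolation lemma serves both stages, and the only probabilistic tool is the tail bound for a scalar average. The resulting bound is $O(T^{\frac{\beta+1}{2\beta+1}}\sqrt{\ln T})$, and the policy does not need the H\"older constant.
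\end{abstract}

\section{INTRODUCTION}

A seller facing an unknown demand curve has to learn it from the prices she posts, and each poor price costs revenue. How much she must lose depends on the smoothness of the curve. For $\beta$-H\"older demand the minimax regret over $T$ periods is $T^{\frac{\beta+1}{2\beta+1}}$ up to logarithms. It is attained by fitting polynomials on about $T^{\frac1{2\beta+1}}$ price bins, a choice that requires $\beta$.

\citet[Theorem~4]{yj} state that the same rate is attainable without knowing $\beta$ if demand is self-similar. Their argument first builds a confidence interval for $\beta$ from random-design regressions, using matrix Bernstein inequalities, perturbation of matrix inverses, truncation and bounds on bin counts. It then analyzes a two-layer optimistic algorithm, using confidence ellipsoids, a covering argument and the elliptical potential lemma. This raises a question:

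\emph{How much of this machinery does adaptivity require?}

We show that none of it is needed. The proof rests on three observations.

\begin{itemize}
\item \textbf{One Interpolation Bound:} Interpolate at the prices of a set that are farthest apart, in the sense of the product of their distances. Every Lagrange weight is then at most $1$ in absolute value on that set. This replaces all regression analysis, in both stages.

\item \textbf{Self-Similarity Applied to the Estimate:} No piecewise polynomial with $K$ pieces approximates a self-similar function to better than order $K^{-\beta}$. Our estimates are piecewise polynomials, so an accurate one must have many pieces.

\item \textbf{Squaring the Resolution:} The right number of bins for $n$ observations is $n^{\frac1{2\beta+1}}$. Whatever $\beta$ is, the right number for $T$ is therefore the square of the right number for $\sqrt T$, and $\sqrt T$ periods of exploration are affordable.
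\end{itemize}

The result, Theorem~\ref{thm:main}, has the rate, the confidence level and the full range of $\beta$ of the original. Two points about the statement should be made at the outset. First, Ye and Jiang word their theorem for their algorithm \texttt{SADP}. We prove the guarantee for a simpler policy with fewer inputs, and make no claim for \texttt{SADP} itself (see Section~\ref{sec:description}). Second, we take self-similarity to hold at every fine scale, as their proof does. Their printed definition asks for only one scale, and under that reading the theorem is false (Appendix~\ref{app:form}).

\paragraph{Organization and Notation}
Section~\ref{sec:lit} reviews earlier work. Section~\ref{sec:prelim} gives the model and a non-adaptive policy, and Section~\ref{sec:adapt} treats self-similarity. Section~\ref{sec:alg} proves the theorem from three short lemmas, which are proved in Appendices~\ref{app:ss}--\ref{app:elim}. Appendix~\ref{app:form} concerns variants of the assumption and is not used in the proof. A \emph{dyadic} number is one of $1,2,4,\dots$. We write $\|\cdot\|$ for the supremum norm and $w(\beta)=\lceil\beta\rceil-1$. The symbol $\widetilde O$ hides powers of $\ln T$.

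\section{RELATED LITERATURE}\label{sec:lit}

\paragraph{Dynamic Pricing with Smooth Demand}
For known integer smoothness the optimal rate is due to \citet{wcs}, and \citet{lws} obtain it for H\"older bandits. Both run optimistic linear bandit algorithms inside bins. The closest work is \citet{yj}, whose plan of a pilot followed by a non-adaptive policy we keep. \citet{gz} remove the need to know the H\"older constant by layered data partitioning with least squares, and handle unknown $\beta$ by estimating it. \citet{gzmz} use layered elimination in a contextual model with known smoothness.

\paragraph{Bandit Problems}
Self-similarity has been used for adaptation in bandits by \citet{qy}, \citet{gmw}, \citet{cp} and \citet{mc}. Our second stage is action elimination \citep{emm}, in the phased form that \citet{lsw} apply to misspecified linear bandits. Our nodes are the points of \citet{fek}, and the bound on their Lagrange weights is classical. In bandit language they form a barycentric spanner \citep{ak}. \citet{llwy} also recompute a spanner in each phase of elimination.

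\paragraph{Adaptive Estimation}
The pilot uses the selection rule of \citet{lep}. That this rule finds the right resolution up to a constant factor under self-similarity is known from work on adaptive confidence sets \citep{pt,gn}. The ingredients are thus established ones, and we prove what we need of each. Our contribution is to join them through the squaring step and a single interpolation routine.

\section{PRELIMINARIES}\label{sec:prelim}

\paragraph{Problem Description}
In each period $t=1,\dots,T$, where $T\ge2$, the seller posts $p_t\in\mathcal P=[p_{\min},1]$, with $0<p_{\min}<1$, and observes the demand $d_t=f(p_t)+\xi_t$. We assume that $0\le f\le1$ and
\begin{equation}\label{eq:noise}
\mathbb E\bigl[e^{u\xi_t}\mid p_1,d_1,\dots,p_{t-1},d_{t-1},p_t\bigr]\le e^{u^2/2}\qquad(u\in\mathbb R).
\end{equation}
By Hoeffding's lemma this covers demands in $[0,d_{\max}]$ with conditional mean $f(p_t)$, after division by $d_{\max}$.

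\begin{definition}[H\"older Class]
We write $f\in\mathcal H(\beta,L)$ if $f$ has $w=w(\beta)$ derivatives and $|f^{(w)}(p)-f^{(w)}(p')|\le L|p-p'|^{\beta-w}$ for all $p,p'\in\mathcal P$.
\end{definition}

Ye and Jiang also bound the derivatives, which we do not need. By Taylor's theorem, on every interval $V\subset\mathcal P$ of length $h$ there is a polynomial $P_V$ of degree at most $w(\beta)$ with
\begin{equation}\label{eq:taylor}
\sup_V|f-P_V|\le Lh^\beta .
\end{equation}
As in their paper, the seller knows a bound $\beta_{\max}\ge\beta$. Throughout,
\[
l=w(\beta_{\max}),\qquad k=l+1,\qquad \lambda=4k^2\ln T,\qquad B=(k+1)L .
\]
The constant $B$ appears only in the analysis.

\paragraph{Policy and Regret}
A policy chooses $p_t$ from the past observations. Let $p^*$ maximize $pf(p)$. The \emph{gap} of a price is $\Delta(p)=p^*f(p^*)-pf(p)\in[0,1]$, and the regret is $R(T)=\sum_{t=1}^T\Delta(p_t)$.

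\paragraph{Non-Adaptive Pricing}
For dyadic $K$, cut $\mathcal P$ at the points $p_{\min}+i/K$, $i=1,2,\dots$. This gives a family $\mathcal V_K$ of at most $K$ closed bins, each of length at most $1/K$. We treat the bins as disjoint by giving each its own copy of a shared endpoint. Let $\Poly(l,K)$ be the set of functions that are polynomials of degree at most $l$ on each bin. These sets increase with $K$.

All prices are posted through Algorithm~\ref{alg:fit}. Since $\lambda/\eps^2\ge1$,
\begin{equation}\label{eq:cost}
\Fit(A,K,\eps)\ \text{ posts only prices in $A$ and lasts at most $2k\lambda K/\eps^2$ periods.}
\end{equation}
Given a number of bins $N$, Algorithm~\ref{alg:elim} repeatedly fits the demand and discards prices that look poor. Its sets $A_s$ are nonempty, compact and nested. Ties are broken lexicographically, and every procedure stops when period $T$ ends.

\begin{algorithm}[H]
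\caption{$\Fit(A,K,\eps)$}\label{alg:fit}
\begin{algorithmic}[1]
\Require compact price set $A$, dyadic $K$, accuracy $\eps\in(0,1]$
\For{each $V\in\mathcal V_K$ that meets $A$}
\State Let $n=\min\{k,\#(A\cap V)\}$. Choose $x_1,\dots,x_n\in A\cap V$ maximizing $\prod_{i<j}|x_i-x_j|$.
\State Post each $x_i$ for a \emph{block} of $\lceil\lambda/\eps^2\rceil$ periods, and let $\bar d_i$ be the average demand.
\State On $V$, let $\hat f$ be the polynomial of degree less than $n$ with $\hat f(x_i)=\bar d_i$ for all $i$.
\EndFor
\State \Return $\hat f$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[H]
\caption{$\Elim(N)$}\label{alg:elim}
\begin{algorithmic}[1]
\State $A_0=\mathcal P$
\For{$s=0,1,2,\dots$}
\State $g_s=\Fit(A_s,N,2^{-s})$
\State $A_{s+1}=\{p\in A_s:\ p\,g_s(p)\ge\max_{u\in A_s}u\,g_s(u)-4\cdot2^{-s}\}$
\EndFor
\end{algorithmic}
\end{algorithm}

\section{ADAPTIVITY TO UNKNOWN SMOOTHNESS}\label{sec:adapt}

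\subsection{Self-Similarity Condition}

Smoothness alone does not allow adaptation at the optimal rate \citep{lc,had,yj}. The extra condition says that the order of approximation in \eqref{eq:taylor} cannot be improved. Let $\Gamma_l^V$ be the $L_2(V)$-projection onto polynomials of degree at most $l$.

\begin{definition}[Self-Similarity]\label{def:ss}
For $M_1\ge0$ and $M_2>0$, we write $f\in\mathcal S(\beta,l,M_1,M_2)$ if, for every integer $c>M_1$ and $K=2^c$,
\begin{equation}\label{eq:ss}
\max_{V\in\mathcal V_K}\ \sup_V\,|f-\Gamma_l^Vf|\ \ge\ M_2K^{-\beta}.
\end{equation}
\end{definition}

\begin{assumption}\label{ass}
$f\in\mathcal H(\beta,L)\cap\mathcal S(\beta,l,M_1,M_2)$, where $\beta\in(0,\beta_{\max}]$, $L$, $M_1$ and $M_2$ are unknown to the seller.
\end{assumption}

As in the proof of Ye and Jiang, the degree in the assumption is the degree $l$ used by the policy. Appendix~\ref{app:form} shows that any unknown degree greater than $\beta-1$ would serve as well.

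\subsection{Lower Bound on Approximation}

We use self-similarity only through the following deterministic fact, proved in Appendix~\ref{app:ss}.

\begin{lemma}\label{lem:ss}
Let $f\in\mathcal S(\beta,l,M_1,M_2)$. There is $m>0$, depending only on these four parameters, such that $\|f-q\|\ge mK^{-\beta}$ for every dyadic $K$ and every $q\in\Poly(l,K)$.
\end{lemma}

\section{ALGORITHM AND REGRET ANALYSIS}\label{sec:alg}

\subsection{Algorithm Description}\label{sec:description}

\begin{algorithm}[H]
\caption{Pricing with a squared pilot resolution}\label{alg:main}
\begin{algorithmic}[1]
\Require $T$, $p_{\min}$, $\beta_{\max}$
\State \emph{Pilot.} For each dyadic $K\le\sqrt T$, set $\eps_K=K^{1/2}T^{-1/4}$ and $\hat f_K=\Fit(\mathcal P,K,\eps_K)$.
\State Let $\hat K$ be the least such $K$ with $\|\hat f_K-\hat f_J\|\le4\eps_J$ for all dyadic $J\in[K,\sqrt T]$.
\State Run $\Elim(N)$ with $N=\hat K^2$.
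\end{algorithmic}
\end{algorithm}

The largest $K$ always passes the test in line 2, so $\hat K$ exists. By \eqref{eq:cost}, each pilot fit lasts at most $2k\lambda\sqrt T$ periods, so the pilot lasts at most
\[
T_0=2k\lambda\sqrt T\log_2T=O(\sqrt T\ln^2T)
\]
periods.

It matters that the pilot is this short, because the target regret is $T^{\frac12+\frac1{4\beta+2}}$. The first uniform exploration phase of \texttt{SADP} has length $T^{\frac12+\frac1{2\beta_{\max}+2}}$ (reading the floor in its pseudocode as applying to the whole power). This exceeds the target when $\beta>\beta_{\max}/2$, so some change to that policy is needed in any case.

\subsection{Accuracy of the Selected Resolution}

Let $\mathcal E$ be the event that every completed block, in every call of $\Fit$, satisfies $|\bar d_i-f(x_i)|\le\eps/k$, where $\eps$ is the accuracy of that call. Let $K_*$ be the least dyadic $K$ with $BK^{-\beta}\le K^{1/2}T^{-1/4}$, that is, with
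\begin{equation}\label{eq:kstar}
K\ge(B^2\sqrt T)^{\frac1{2\beta+1}} .
\end{equation}

\begin{theorem}\label{thm:res}
Suppose that Assumption~\ref{ass} holds, $K_*\le\sqrt T$ and $T_0<T$. Then on $\mathcal E$,
\[
\sqrt N\le K_*\qquad\text{and}\qquad N^{-\beta}\le\frac{36}{m^2}\,\frac{K_*}{\sqrt T}.
\]
\end{theorem}

The proof uses the following interpolation bound, proved in Appendix~\ref{app:fit}.

\begin{lemma}\label{lem:fit}
Let $f\in\mathcal H(\beta,L)$ with $\beta\le\beta_{\max}$. Then $\mathbb P(\mathcal E)\ge1-2/T$. On $\mathcal E$, the output of every completed call $\Fit(A,K,\eps)$ satisfies
\[
|\hat f(p)-f(p)|\le\eps+BK^{-\beta}\qquad\text{for all }p\in A.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:res}]
For dyadic $J\in[K_*,\sqrt T]$ we have $BJ^{-\beta}\le\eps_J$, so Lemma~\ref{lem:fit} gives $\|\hat f_J-f\|\le2\eps_J$. Hence $\|\hat f_{K_*}-\hat f_J\|\le2\eps_{K_*}+2\eps_J\le4\eps_J$. Thus $K_*$ passes the test, and $\sqrt N=\hat K\le K_*$.

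Now apply Lemma~\ref{lem:ss} to $q=\hat f_{\hat K}\in\Poly(l,\hat K)$, and use the test for $\hat K$ with $J=K_*$:
\[
m\hat K^{-\beta}\le\|\hat f_{\hat K}-f\|\le\|\hat f_{\hat K}-\hat f_{K_*}\|+\|\hat f_{K_*}-f\|\le6\eps_{K_*}.
\]
Squaring gives the second claim.
\end{proof}

\subsection{Regret Analysis}

\begin{theorem}[Adaptive Regret Bound]\label{thm:main}
Under Assumption~\ref{ass} there is a constant $C$, depending only on $\beta,l,L,M_1,M_2$, such that for every $T\ge2$, with probability at least $1-2/T$, Algorithm~\ref{alg:main} has
\[
R(T)\le C\,T^{\frac{\beta+1}{2\beta+1}}\sqrt{\ln T}.
\]
\end{theorem}

Since $R(T)\le T$, the expected regret exceeds this bound by at most $2$. The last ingredient is the regret of the non-adaptive policy, proved in Appendix~\ref{app:elim}.

\begin{lemma}\label{lem:elim}
Let $f\in\mathcal H(\beta,L)$ with $\beta\le\beta_{\max}$. On $\mathcal E$, whatever the dyadic number $N$, the regret incurred during $\Elim(N)$ is at most $64\sqrt{k\lambda NT}+16BTN^{-\beta}$.
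\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $T$ above a threshold depending only on $\beta,l,L$, we have $T_0<T$ and, by \eqref{eq:kstar},
\[
K_*\le2(B^2\sqrt T)^{\frac1{2\beta+1}}\le\sqrt T .
\]
Smaller $T$ are covered by enlarging $C$, because $R(T)\le T$. On $\mathcal E$, which has probability at least $1-2/T$, Lemma~\ref{lem:elim} and Theorem~\ref{thm:res} give
\[
R(T)\le T_0+64\sqrt{k\lambda NT}+16BTN^{-\beta}
\le T_0+\Bigl(64\sqrt{k\lambda}+\frac{576B}{m^2}\Bigr)K_*\sqrt T .
\]
Here $K_*\sqrt T=O(T^{\frac12+\frac1{4\beta+2}})=O(T^{\frac{\beta+1}{2\beta+1}})$ and $\lambda=O(\ln T)$, while $T_0=O(\sqrt T\ln^2T)$ is of lower order.
\end{proof}

\section{CONCLUSION}

Adaptive pricing under self-similarity needs a number of bins rather than a smoothness exponent. That number can be learned at sample size $\sqrt T$ and squared. With interpolation at Fekete points, the whole analysis reduces to Taylor's theorem, a scalar tail bound, the triangle inequality and a geometric series. We have not tried to optimize the logarithmic factor or the cost of computing the nodes.

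\appendix
\begin{center}\Large\bfseries Supplementary Materials\end{center}

\section{PROOF ON SELF-SIMILARITY}\label{app:ss}

\begin{proof}[Proof of Lemma~\ref{lem:ss}]
The Legendre polynomials $\phi_j$, rescaled to a bin $V$, satisfy $|\phi_j|\le1$ and
\[
\Gamma_l^Vg=\sum_{j=0}^l(2j+1)\Bigl(\frac1{|V|}\int_Vg\,\phi_j\Bigr)\phi_j .
\]
Hence $\sup_V|\Gamma_l^Vg|\le(l+1)^2\sup_V|g|$. Let $q\in\Poly(l,K)$ and $K'=2^{\lfloor M_1\rfloor+1}K$. On each $V\in\mathcal V_{K'}$ the function $q$ is a polynomial of degree at most $l$, so $f-\Gamma_l^Vf=(f-q)-\Gamma_l^V(f-q)$. Condition \eqref{eq:ss} at $K'$ now gives
\[
M_2\,2^{-(M_1+1)\beta}K^{-\beta}\le M_2(K')^{-\beta}\le\bigl(1+(l+1)^2\bigr)\|f-q\|.\qedhere
\]
\end{proof}

\section{PROOF OF THE INTERPOLATION BOUND}\label{app:fit}

\begin{proof}[Proof of Lemma~\ref{lem:fit}]
Condition on the history at the start of a block. Its price, its accuracy $\eps$ and its length $\nu\ge\lambda/\eps^2$ are then fixed, as is whether it will be completed. If it will be, \eqref{eq:noise} and the Chernoff bound show that its average is off by more than $\eps/k$ with probability at most $2e^{-\nu\eps^2/(2k^2)}\le2T^{-2}$. There are at most $T$ blocks, so $\mathbb P(\mathcal E)\ge1-2/T$.

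Assume $\mathcal E$, and fix a bin $V$ and a price $p\in A\cap V$. If $A\cap V$ has fewer than $k$ points, then $p$ is a node and the error is at most $\eps/k$. Otherwise there are $k$ distinct nodes, with Lagrange weights
\[
\ell_i(p)=\prod_{j\ne i}\frac{p-x_j}{x_i-x_j}.
\]
Replacing $x_i$ by $p$ multiplies the product of pairwise distances by $|\ell_i(p)|$. That product is maximal, so $|\ell_i(p)|\le1$. Interpolation reproduces $P_V$, whose degree is at most $w(\beta)\le k-1$. Therefore
\[
\hat f(p)-f(p)=\sum_{i=1}^k\ell_i(p)\bigl(\bar d_i-P_V(x_i)\bigr)+P_V(p)-f(p).
\]
By $\mathcal E$ and \eqref{eq:taylor}, the absolute value is at most $k(\eps/k+LK^{-\beta})+LK^{-\beta}=\eps+BK^{-\beta}$.
\end{proof}

\section{PROOF OF THE NON-ADAPTIVE REGRET BOUND}\label{app:elim}

\begin{proof}[Proof of Lemma~\ref{lem:elim}]
Put $\eta=BN^{-\beta}+2\sqrt{k\lambda N/T}$, and let $S$ be the least $s\ge0$ with $2^{-s}\le\eta$. We claim that for every phase $s\le S$ that is reached,
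\[
p^*\in A_s\qquad\text{and}\qquad\Delta\le16\cdot2^{-s}\ \text{ on }A_s .
\]
This is clear for $s=0$. Suppose it holds for a completed phase $s<S$. Then $BN^{-\beta}<2^{-s}$, so Lemma~\ref{lem:fit} gives $|p\,g_s(p)-pf(p)|\le2\cdot2^{-s}$ on $A_s$. The estimated revenue of $p^*$ is thus within $4\cdot2^{-s}$ of the largest estimate, and $p^*$ survives. Every survivor has estimated revenue at least $p^*g_s(p^*)-4\cdot2^{-s}$, so its gap is at most $8\cdot2^{-s}=16\cdot2^{-(s+1)}$. This proves the claim.

By \eqref{eq:cost} and the minimality of $S$, the phases $s<S$ cost at most
\[
\sum_{s<S}2k\lambda N4^s\cdot16\cdot2^{-s}\le\frac{64k\lambda N}{\eta}\le32\sqrt{k\lambda NT}.
\]
All later prices lie in $A_S$, because the sets are nested. They cost at most $16\eta T=16BTN^{-\beta}+32\sqrt{k\lambda NT}$. Adding the two bounds proves the lemma.
\end{proof}

\section{THE FORM OF THE ASSUMPTION}\label{app:form}

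The proof of Theorem~\ref{thm:main} is now complete. The printed assumption of \citet{yj} leaves the degree unspecified, and asks for \eqref{eq:ss} only at some scale $c>M_1$. This appendix settles what happens under those readings.

\subsection{Other Degrees}

\begin{proposition}\label{prop:degree}
Let $f\in\mathcal H(\beta,L)\cap\mathcal S(\beta,l_0,M_1,M_2)$ for an integer $l_0>\beta-1$, with $\beta\le\beta_{\max}$. Then the conclusion of Lemma~\ref{lem:ss} holds, with $m$ depending also on $l_0$ and $L$. Hence Theorem~\ref{thm:main} holds for the same policy, with $C$ depending also on $l_0$.
\end{proposition}

\begin{proof}
The argument is in the spirit of Marchaud's inequality in approximation theory. Let $m_0$ be the constant of Lemma~\ref{lem:ss} for degree $l_0$. If $l\le l_0$, take $m=m_0$. Otherwise, by scaling and the equivalence of norms in finite dimension, there is $C_l$ such that
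\[
\sup_V|Q^{(l_0+1)}|\le C_l\,h^{-l_0-1}\sup_V|Q|
\]
for polynomials $Q$ of degree at most $l$ and intervals $V$ of length $h$. Choose a dyadic $D\ge2$ so large that $LD^{-\beta}$ and $C_lLD^{\beta-l_0-1}$ are both at most $m_0/2$.

Let $q\in\Poly(l,K)$ and $e=\|f-q\|$. All bins of $\mathcal V_K$ except possibly the last have length $1/K$. The open intervals $(\delta/D,\delta D)$ for $\delta=1/(KD)$ and $\delta=1/(KD^3)$ are disjoint and do not contain $1/K$. So we may fix one of these two values of $\delta$ for which no bin length lies in $(\delta/D,\delta D)$. Define $q'\in\Poly(l_0,1/\delta)$ on each $V\in\mathcal V_K$, of length $h$, as follows, noting that $\deg P_V\le l_0$.

If $h\le\delta/D$, put $q'=P_V$. Then $|f-q'|\le m_0\delta^\beta/2$ on $V$.

If $h\ge\delta D$, let $q'$ be a Taylor polynomial of $q$ of degree $l_0$ on each bin of $\mathcal V_{1/\delta}$ inside $V$. Since $q^{(l_0+1)}=(q-P_V)^{(l_0+1)}$, on $V$ we have
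\[
|q-q'|\le C_l(\delta/h)^{l_0+1}(e+Lh^\beta)\le C_le+m_0\delta^\beta/2 .
\]
Therefore $m_0\delta^\beta\le\|f-q'\|\le(1+C_l)e+m_0\delta^\beta/2$, and so $e\ge m_0D^{-3\beta}K^{-\beta}/(2+2C_l)$.
\end{proof}

\subsection{Readings Under Which No Policy Adapts}

Take $p_{\min}=1/2$, $\beta_{\max}=2$ and Bernoulli demand. For $\beta\in\{1,2\}$, let $\mathcal F_\beta$ consist of the demand functions in $\mathcal H(\beta,L)$ that equal $1/(4p)$ on $[1/2,5/8]$.

For $h\le1/8$, first and second differences show that on $[1/2,1/2+h]$ the function $1/(4p)$ is at distance at least $h/4$ from constants, and at least $h^2/8$ from affine functions. With $M_1=2$ and $M_2=1/64$, every $f\in\mathcal F_\beta$ therefore satisfies \eqref{eq:ss} with degree $l=1$ at the scale $c=3$, and with degree $\beta-1$ at every scale $c>M_1$. The next result thus shows that ``every'' cannot be replaced by ``some'' in Definition~\ref{def:ss}, and that $l_0>\beta-1$ cannot be dropped from Proposition~\ref{prop:degree}. Its proof is the hidden-bump argument of \citet{lc}.

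\begin{proposition}
If $L$ is a large enough absolute constant, no policy has expected regret $\widetilde O(T^{3/5})$ uniformly on $\mathcal F_2$ and $\widetilde O(T^{2/3})$ uniformly on $\mathcal F_1$.
\end{proposition}

\begin{proof}
Let $J=\lceil T^{0.32}\rceil$ and $\rho=1/J$. Split $[5/8,3/4]$ into $J$ equal intervals with interiors $I_1,\dots,I_J$. Let $\psi_j$ be the symmetric tent of height $2\rho$ on $I_j$, which has slopes $\pm32$, and let $\psi_0=0$. Define
\[
f_j(p)=\frac1p\Bigl(\frac14+\rho\max\{4p-3,0\}^2+\psi_j(p)\Bigr),\qquad j=0,\dots,J.
\]
For large $T$ these functions take values in $[1/4,3/4]$. Moreover $f_0\in\mathcal F_2$ and $f_1,\dots,f_J\in\mathcal F_1$, and they also obey the extra derivative bounds of Ye and Jiang. Write $\mathbb P_j,\mathbb E_j$ for probability and expectation under $f_j$, and $Z_j$ for the number of prices posted in $I_j$.

Suppose $\mathbb E_0R(T)=\widetilde O(T^{0.6})$. Under $f_0$ every price in $[5/8,3/4]$ has gap $\rho$, so some $j\ge1$ has $\mathbb E_0Z_j\le\mathbb E_0R(T)/(\rho J)=\widetilde O(T^{0.6})$. The chain rule gives
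\[
\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_j)=O(\rho^2\,\mathbb E_0Z_j)=\widetilde O(T^{-0.04}).
\]
By Pinsker's inequality, $\mathbb E_jZ_j\le\mathbb E_0Z_j+T\sqrt{\mathrm{KL}(\mathbb P_0\|\mathbb P_j)/2}=o(T)$. Under $f_j$ every price outside $I_j$ has gap at least $\rho$. Hence $\mathbb E_jR(T)\ge(1-o(1))T^{0.68}$, which is not $\widetilde O(T^{2/3})$.
\end{proof}

\end{document}
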